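# Exact Optimality of Equally Spaced Sensor Arrays in Two Tomographic Imaging Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensor positions in tomography are usually chosen by greedy or local search. This paper finds the global optimum, for any number of sensors and any noise level, in two Gaussian models that no finite array can resolve. The first is full-angle parallel-beam tomography with an arbitrary isotropic smoothness penalty and a support penalty that grows quadratically with distance. Equally spaced views uniquely maximize the mutual information for every finite mirror-symmetric detector. They also maximize the reduction in squared error when complete projections are noise-free or have a noise spectrum matched to the support penalty. White noise is matched by a half-derivative weighting of that penalty. The second model is a periodic chain of ground receivers, with unrestricted look angles, below a vertically uncorrelated layer from a three-parameter family. There, equal spacing uniquely optimizes both the mutual information and the altitude-weighted squared error. It follows that backward elimination can miss the optimum however small the noise is. An example with hard support shows that isotropy alone does not make equal spacing optimal.**

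***Index Terms*—Image formation, ionospheric tomography, majorization, mutual information, optimal design, sensor configuration, tomographic imaging.**

## I. Introduction

A tomographic array observes an unknown field $X$ with $q$ copies of one instrument. The copy at position $\theta_j$ returns the block of data

$$\mathbf y_j=\mathbf A_{\theta_j}X+\mathbf n_j,\qquad 1\le j\le q. \tag{1}$$

If the field and the noises are independent and Gaussian, with covariances $\mathbf\Sigma_x$ and $\mathbf\Sigma_j$, the reconstruction error has covariance

$$\mathbf\Sigma_e=\Big(\mathbf\Sigma_x^{-1}+\sum_j\mathbf A_{\theta_j}^*\mathbf\Sigma_j^{-1}\mathbf A_{\theta_j}\Big)^{-1}. \tag{2}$$

The configuration problem is to choose the positions so as to optimize a criterion such as the sum of squared errors (SSE) or the mutual information.

Sharif and Kamalabadi [1] studied this problem for priors built from smoothness and support penalties. They extended sequential backward selection [2] to clusters of measurements (CSBS) and bounded the error after one elimination. They also raised the possibility that CSBS, like its deterministic counterpart [3], is exactly optimal at low noise. Later work optimizes projection angles numerically [4], [5] or bounds the loss of greedy search [6]. None of these identifies the optimum.

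When the statistics are invariant under rotation or translation, equal spacing is the natural candidate. The classical argument for it [7] requires a field with so few harmonics that $q$ equally spaced sensors have the same information matrix as a continuum of sensors. It does not apply to sparse arrays such as those in [1], where aliasing couples all the sensors. The closest exact results we know concern noise-free point samples of a scalar Gauss–Markov process [8], energies that are sums over pairs [9], and the lowest eigenvalue of point interactions on a circle [10].

We determine the optimum in two models, for every $q\ge2$ and every noise level.

1) *Parallel beams, mutual information:* For any isotropic smoothness penalty combined with a quadratic support penalty, equally spaced views are the unique optimum. The detector is any finite mirror-symmetric one (Theorem 1).

2) *Parallel beams, SSE:* For the same priors, equally spaced views are optimal for complete projections that are noise-free or whose noise satisfies the matching condition (8) (Theorem 2).

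3) *Ground receivers:* For a periodic chain below the layer (9), equal spacing is the unique optimum for mutual information and altitude-weighted SSE (Theorem 3).

In the last two results the total exposure may also be divided unequally among the sensors, and this never helps.

The parallel-beam results rest on one observation. A quadratic support penalty makes the Fourier transform of the image a Markov field in the polar angle, and each view cuts this field along a line. Three classical ideas are also used: Kaluza's sign theorem [11], of which Lemma 1 is a matrix analogue; the dual potential of the rearrangement inequality [12], in Lemma 3; and eigenvalue decay under low displacement rank [13], in Lemma 5.

Section II defines the models and Section III the criteria. Section IV proves the three theorems. Section V gives examples and consequences for backward selection, and Section VI concludes.

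## II. Statistical Formulation

Sensor $j$ may be given an *exposure* $w_j>0$, which divides its noise covariance. We always require $\sum_jw_j=q$. A configuration is denoted by $\Theta$. Any equally spaced configuration with all $w_j=1$ is denoted by $\Theta^*$.

### A. Parallel-Beam Geometry

Let $X$ be a real field on $\mathbb R^2$, and let $U$ and $N$ be continuous positive functions on $(0,\infty)$. The prior is the centered Gaussian field with Tikhonov penalty

$$Q=\|U(|D|)^{1/2}X\|^2+\sum_{i=1}^2\|N(|D|)^{1/2}(x_iX)\|^2, \tag{3}$$

where $U(|D|)$ multiplies spatial frequency $\mathbf k$ by $U(|\mathbf k|)$. The first term is an arbitrary isotropic smoothness penalty. The second is a soft support penalty. For constant $N$ it is a multiple of $\int|\mathbf x|^2X^2$.

Let $F$ be the Hartley transform of $X$, which is the real form of the unitary Fourier transform. Then $Q=\int(UF^2+N|\nabla F|^2)\,d\mathbf k$. In polar coordinates $(k,\theta)$, regard $F(\theta)$ as an element of $\mathcal H=L^2((0,\infty),N\,dk/k)$. This gives

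$$Q=\int_0^{2\pi}\Big(\|\partial_\theta F\|_{\mathcal H}^2+\|\mathcal A^{1/2}F\|_{\mathcal H}^2\Big)d\theta. \tag{4}$$

Here $\mathcal A$ is the self-adjoint operator obtained by closing the form $\int(Nf'^2+Uf^2)k\,dk$ on $C_c^\infty(0,\infty)$. It is nonnegative and injective. The precise meaning of the prior is $\mathbf\Sigma_x=(\mathcal A-\partial_\theta^2)^{-1}$.

Let $\Pi(d\tau)$ be the spectral measure of $\mathcal A^{1/2}$. The periodic Green function of $\tau^2-\partial_\theta^2$ is $(2\tau)^{-1}\sum_{m\in\mathbb Z}e^{-\tau|\phi+2\pi m|}$, so

$$E\,\langle F(\theta),b\rangle\langle F(\theta+\phi),b'\rangle=\int\frac1{2\tau}\sum_me^{-\tau|\phi+2\pi m|}\,\langle b,\Pi(d\tau)b'\rangle. \tag{5}$$

By the projection-slice theorem, the projection at angle $\theta\in[0,\pi)$ is equivalent to the pair $F(\theta)$, $F(\theta+\pi)$. Equal spacing means consecutive gaps of $\pi/q$. We consider two kinds of data.

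1) *Finite Symmetric Detector:* Each view returns the same finite list of linear functionals of the projection, with Gaussian noise. The detector and its noise law are invariant under reflection about the central ray. After an invertible linear change of outputs, the noise is white with unit variance and each signal has the form

$$\langle F(\theta),b\rangle+\epsilon\langle F(\theta+\pi),b\rangle,\qquad\epsilon=\pm1. \tag{6}$$

We assume that each $b$ lies in $\mathcal H$, that the signals have finite variance, and that they are not all zero. The noise level is absorbed into the vectors $b$.

By (5), outputs of opposite parity $\epsilon$ are independent. For each parity, the signals of two views at angular distance $\phi\in[0,\pi]$ have cross-covariance

$$\mathbf K(\phi)=\int\frac{e^{-\tau\phi}+\epsilon e^{-\tau(\pi-\phi)}}{\tau(1-\epsilon e^{-\tau\pi})}\,\mathbf M(d\tau). \tag{7}$$

The measure $\mathbf M$ has entries $\langle b,\Pi(d\tau)b'\rangle$, so its values are real positive semidefinite matrices.

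2) *Complete Projections:* Each view returns the entire projection, either without noise or with stationary noise of spectral density $S(k)/w_j$. We call the noise *matched* if

$$S(k)=\frac{2\pi k}{sN(k)} \tag{8}$$

for some $s>0$. The number $s$ sets the noise level and is arbitrary. White noise is matched when $N$ is proportional to $k$. Under (8), view $j$ adds $sw_j(\|F(\theta_j)\|_{\mathcal H}^2+\|F(\theta_j+\pi)\|_{\mathcal H}^2)$ to the form (4).

### B. Ground-Based Geometry

Let $\theta\in\mathbb R/2\pi\mathbb Z$ be horizontal position over flat ground, and let $z>0$ be altitude. The fluctuation about the known horizontal mean is $X=2\,\mathrm{Re}\sum_{l\ge1}X_l(z)e^{il\theta}$. The $X_l$ are independent circular Gaussian processes, white in $z$, with intensities

$$l^{-\gamma}e^{-\eta l}\cdot z^{-\gamma-1}e^{-h/z},\qquad\gamma>1,\ \ \eta,h>0. \tag{9}$$

The horizontal spectrum is a power law with an inner scale; $\gamma=5/3$ is the Kolmogorov exponent. The layer peaks at altitude $h/(\gamma+1)$, and its topside decay is tied to $\gamma$.

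Receiver $j$ records $\int_0^\infty X(\theta_j+tz,z)\,dz$ for all slopes $t\in\mathbb R$, with noise that is white in $t$. This is the slant integral divided by its obliquity factor. Equal spacing means consecutive gaps of $2\pi/q$.

The data at frequency $\omega>0$ in $t$ involve only the variables $X_l(\omega/l)/l$. By (9), these have intensities $\omega^{-\gamma-1}\rho^l$ in $\omega$, where $\rho=e^{-\eta-h/\omega}$. Different frequencies are independent. After rescaling, shifting the index, and removing a phase at each receiver, the problem at one frequency is

$$\mathbf y=\sum_{l\ge0}\xi_l\mathbf v_l+\mathbf n,\qquad\mathbf v_l=\big(\sqrt{w_j}\,e^{il\theta_j}\big)_{j=1}^q. \tag{10}$$

Here $\xi_l\sim\mathcal{CN}(0,\rho^l)$ and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I/s)$ are independent. The numbers $\rho\in(0,1)$ and $s>0$ depend on $\omega$ but not on $\Theta$.

## III. Optimality Criteria

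1) *Mutual Information:* For a finite detector, $I(\Theta)=\frac12\log\det\mathrm{Cov}(\mathbf y_1,\dots,\mathbf y_q)$. For the ground-based model we use the information rate per unit slope. It is proportional to the integral over $\omega$ of the mutual information in (10).

2) *SSE for Parallel Beams:* The prior (3) has infinite expected energy, as does the usual gradient prior in two dimensions. We therefore compare configurations by the amount of error they remove:

$$R(\Theta)=E\int W(|\mathbf k|)\,\hat F(\mathbf k)^2\,d\mathbf k. \tag{23}$$

Here $\hat F$ is the posterior mean, and $W\ge0$ is a continuous weight that is not identically zero. For $W=1$ this is $\mathrm{tr}(\mathbf\Sigma_x-\mathbf\Sigma_e)$, with the trace taken in image space. Maximizing $R$ is thus the form that minimizing the SSE takes here.

3) *Altitude-Weighted SSE for Ground Receivers:* Substituting $\omega=lz$ gives $\int z|X_l(z)|^2dz=\int\omega|X_l(\omega/l)/l|^2d\omega$. Hence the squared error with weight $z$, per unit slope, is a positively weighted integral over $\omega$ of

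$$\mathcal E(s)=\sum_{l\ge0}\mathrm{Var}(\xi_l\mid\mathbf y). \tag{11}$$

Both ground-based rates are finite under (9).

## IV. Optimality of Equal Spacing

### A. Mutual Information for Parallel Beams

Fix a parity $\epsilon$. Let $\mathbf C=\mathbf I+[\mathbf K(|\theta_i-\theta_j|)]_{i,j}$ be the data covariance, and let $\mathbf C_*$ be its value at $\theta_j=(j-1)\pi/q$.

*Lemma 1:* For $i<j$, the $(i,j)$ block of $\mathbf C_*^{-1}$ is $-\mathbf Y_{j-i}$. The matrices $\mathbf Y_n$ are symmetric and satisfy $\mathbf Y_{q-n}=\epsilon\mathbf Y_n$. Moreover, $\mathbf Y_n\succeq0$ for $1\le n\le q/2$.

*Proof:* See Appendix A. ■

**Theorem 1 (Mutual Information):** Assume the prior (3), a finite symmetric detector as in Section II-A, and unit exposures. For every $q\ge2$, $I(\Theta)\le I(\Theta^*)$. Equality holds only if the views are equally spaced.

*Proof:* The two parities contribute additively, so we treat each separately. Order the angles and set $\theta_{i+q}=\theta_i+\pi$. Strict concavity of the log determinant gives

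$$\log\det\mathbf C-\log\det\mathbf C_*\le\mathrm{tr}\,\mathbf C_*^{-1}(\mathbf C-\mathbf C_*), \tag{12}$$

with equality only if $\mathbf C=\mathbf C_*$. The diagonal blocks of $\mathbf C-\mathbf C_*$ vanish, and $\mathbf K(\pi-\phi)=\epsilon\mathbf K(\phi)$. By Lemma 1, the right side of (12) is therefore

$$-\sum_{n=1}^{q-1}\mathrm{tr}(\mathbf Y_n\mathbf D_n),\qquad\mathbf D_n=\sum_{i=1}^q\big[\mathbf K(\theta_{i+n}-\theta_i)-\mathbf K(n\pi/q)\big].$$

The terms with indices $n$ and $q-n$ are equal. It suffices to show that $\mathbf D_n\succeq0$ for $n\le q/2$.

Fix $\tau$ and put $u_i=\tau(\pi/2-\theta_{i+n}+\theta_i)$. The mean of the $u_i$ is $\bar u=\tau(\pi/2-n\pi/q)$. For $\epsilon=1$, the integrand in (7) is a positive multiple of $\cosh u_i$, and Jensen's inequality gives $\sum_i\cosh u_i\ge q\cosh\bar u$.

For $\epsilon=-1$, the integrand is a positive multiple of $\sinh u_i$. Since $2n\le q$, we have $u_i+u_{i+n}=\tau(\pi-\theta_{i+2n}+\theta_i)\ge0$. Thus

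$$\sum_i\sinh u_i=\sum_i\sinh\frac{u_i+u_{i+n}}2\cosh\frac{u_i-u_{i+n}}2\ge q\sinh\bar u,$$

because $\cosh\ge1$ and $\sinh$ is nonnegative and convex on $[0,\infty)$. Integrating against $\mathbf M$ proves $\mathbf D_n\succeq0$.

If equality holds in the theorem, then $\mathbf C=\mathbf C_*$ for a parity with $\mathbf M\ne0$. Every gap $\phi$ then satisfies $\mathrm{tr}\,\mathbf K(\phi)=\mathrm{tr}\,\mathbf K(\pi/q)$. By (7), $\phi$ is $\pi/q$ or $\pi-\pi/q$. The $q$ gaps sum to $\pi$, so all of them equal $\pi/q$. ■

### B. Squared Error for Parallel Beams

Consider first the scalar operator on the circle of length $2\pi$,

$$\mathcal L=\tau^2-\partial_\theta^2+\sum_{j=1}^ns_j\delta_{\theta_j},\qquad\tau>0,\ \ s_j>0,\ \ \sum_js_j=ns. \tag{13}$$

The trace of $\mathcal L^{-1}$ is the integrated error in estimating a periodic Gauss–Markov process from $n$ noisy samples.

We express this trace through the forward and backward information filters. Let $a(\theta)>\tau$ be a periodic function that satisfies $a'=\tau^2-a^2$ between nodes and jumps up by $s_j$ at $\theta_j$. Such a function exists because the period map is continuous on $[\tau,\infty)$, is bounded, and sends $\tau$ to a larger value. Let $b(\theta)$ be the analogous function for the opposite direction of travel.

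The functions $\exp(\int a)$ and $\exp(-\int b)$ solve $\mathcal L\psi=0$ on the line. Their Wronskian is constant, so $a$ and $b$ have the same integral $\Phi$ over one period. The Green function on the line takes the value $e^{-|m|\Phi}/(a+b)$ at $(\theta,\theta+2\pi m)$. Summing over $m$ gives

$$\mathrm{tr}\,\mathcal L^{-1}=\coth(\Phi/2)\int_0^{2\pi}\frac{d\theta}{a+b}. \tag{14}$$

For equally spaced nodes with all $s_j=s$, choose $a_*$ to have period $2\pi/n$, and let $b_*$ be its mirror image. Across each gap, $a_*$ falls from a value $m_+$ to $m_-=m_+-s$, while $b_*$ rises from $m_-$ to $m_+$.

Call a continuous function $f$ on $(\tau,\infty)$ *admissible* if, for some constants $c_0$ and $c_1$, the function $e(m)=f(m)-c_0-c_1m^2$ is negative on $(m_-,m_+)$ and positive outside $[m_-,m_+]$.

*Lemma 2:* If $f$ is admissible, then $\int f(a)\,d\theta\ge\int f(a_*)\,d\theta$, and the same holds with $b$ in place of $a$. Equality forces equal spacing and $s_j=s$ for all $j$.

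*Proof:* Let $J_j$ be the interval that $a$ crosses in its $j$th jump. For any continuous $g$,

$$\int_0^{2\pi}g(a)\,d\theta=\sum_j\int_{J_j}\frac{g(m)}{m^2-\tau^2}\,dm. \tag{15}$$

To see this, let $\Omega'=g/(m^2-\tau^2)$. The periodic function $\Omega(a)$ has derivative $-g(a)$ between nodes, and its jumps are the terms on the right.

Taking $g=m^2-\tau^2$ gives $\int a^2=2\pi\tau^2+ns$ for every configuration. We may therefore replace $f$ by $e$. Among all intervals, $[m_-,m_+]$ uniquely minimizes the integral of $e/(m^2-\tau^2)$. The inequality now follows from (15).

Equality requires $J_j=[m_-,m_+]$ for all $j$. Then $s_j=s$, and each gap has the length that $a$ needs to fall from $m_+$ to $m_-$. The statement for $b$ follows by reflection. ■

The next lemma separates the two filters in (14) without any loss at equal spacing.

*Lemma 3:* There is an admissible $f$ such that

$$\frac1{a+b}\ge f(a)+f(b)\qquad\text{for all }a,b>\tau, \tag{16}$$

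with equality at $(a_*(\theta),b_*(\theta))$ for every $\theta$ between nodes.

*Proof:* See Appendix B. ■

*Lemma 4:* For fixed $n$, $\tau$, and $s$, the trace of $\mathcal L^{-1}$ is minimized exactly when the nodes are equally spaced and all $s_j=s$.

*Proof:* The function $-m$ is strictly convex in $m^2$, so it is admissible. Lemma 2 gives $\Phi\le\Phi_*$, with equality only in the stated case. Lemmas 2 and 3 give

$$\int\frac{d\theta}{a+b}\ge\int\big(f(a)+f(b)\big)d\theta\ge\int\big(f(a_*)+f(b_*)\big)d\theta=\int\frac{d\theta}{a_*+b_*}.$$

Since $\coth$ is strictly decreasing, (14) completes the proof. ■

**Theorem 2 (Squared Error):** Assume the prior (3) and complete projections. Suppose that either (a) the noise is matched as in (8), with any $s>0$ and any exposures summing to $q$, or (b) there is no noise. For every $q\ge2$ and every weight $W$, $R(\Theta)\le R(\Theta^*)$.

If $R(\Theta^*)$ is finite, equality requires equal spacing and, in case (a), equal exposures.

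*Proof:* In case (a), the data term acts as a multiple of the identity on $\mathcal H$. Hence

$$\mathbf\Sigma_x-\mathbf\Sigma_e=\int\mathcal D_\tau\otimes\Pi(d\tau),\qquad\mathcal D_\tau=(\tau^2-\partial_\theta^2)^{-1}-\mathcal L^{-1}\succeq0.$$

Here $\mathcal L$ is the operator (13) with the $n=2q$ nodes $\theta_j$ and $\theta_j+\pi$, both of strength $sw_j$.

The weighted norm in the definition of $R$ is $\int\langle F,BF\rangle_{\mathcal H}\,d\theta$, where $B$ is multiplication by $k^2W/N$. Take an orthonormal basis $\{e_r\}$ of $\mathcal H$ consisting of compactly supported functions. Define the nonzero positive measure

$$\nu(d\tau)=\sum_r\langle B^{1/2}e_r,\Pi(d\tau)B^{1/2}e_r\rangle.$$

It does not depend on $\Theta$. All terms are nonnegative, so Tonelli's theorem gives

$$R(\Theta)=\int\mathrm{tr}\,\mathcal D_\tau\;\nu(d\tau). \tag{17}$$

By Lemma 4, $\Theta^*$ uniquely maximizes the integrand at every $\tau$.

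In case (b), (17) holds with Dirichlet conditions at the nodes. An interval of length $\phi$ contributes $(\tau\phi\coth\tau\phi-1)/(2\tau^2)$ to $\mathrm{tr}\,\mathcal L^{-1}$. Therefore

$$R(\Theta)=\sum_{j=1}^qH(\theta_{j+1}-\theta_j),\qquad H(\phi)=\int\Big[\frac{\phi\coth\pi\tau}{\tau}-\frac{\tau\phi\coth\tau\phi-1}{\tau^2}\Big]\nu(d\tau). \tag{18}$$

The integrand is nonnegative and strictly concave in $\phi\in[0,\pi]$, because $x\coth x$ is strictly convex. Jensen's inequality completes the proof. ■

### C. Ground-Based Receivers

Let $\mathbf G_\rho=\sum_{l\ge0}\rho^l\mathbf v_l\mathbf v_l^*$ be the signal covariance in (10), and let $\mathbf Z=\mathrm{diag}(e^{i\theta_j})$. Since $\mathbf v_{l+1}=\mathbf Z\mathbf v_l$,

$$\mathbf G_\rho=\mathbf v_0\mathbf v_0^*+\mathbf H_\rho,\qquad\mathbf H_\rho=\rho\mathbf Z\mathbf G_\rho\mathbf Z^*. \tag{19}$$

At $\Theta^*$, the vectors $\mathbf v_0,\dots,\mathbf v_{q-1}$ are orthogonal eigenvectors of $\mathbf G_\rho$. The corresponding eigenvalues are $\lambda_i^*=q\rho^{i-1}/(1-\rho^q)$ for $1\le i\le q$.

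*Lemma 5:* The eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ of $\mathbf G_\rho$ satisfy $\sum_i\varphi(\lambda_i)\ge\sum_i\varphi(\lambda_i^*)$ for every strictly convex $\varphi$ on $[0,\infty)$. Equality holds only at $\Theta^*$.

*Proof:* See Appendix C. ■

**Theorem 3 (Ground-Based Array):** In the model (10), let $q\ge2$, $0<\rho<1$, and $s>0$. Among all positions and all exposures summing to $q$, $\Theta^*$ uniquely maximizes the mutual information and uniquely minimizes $\mathcal E(s)$.

Consequently, $\Theta^*$ uniquely optimizes the information rate and the altitude-weighted SSE of the model in Section II-B.

*Proof:* The mutual information is $\sum_i\log(1+s\lambda_i)$, so Lemma 5 settles the first claim.

For the second, we condition on $\xi_0$. Put $\mathbf c=(\mathbf I/s+\mathbf H_\rho)^{-1}\mathbf v_0$. By (19) and the determinant lemma,

$$V(s):=\mathrm{Var}(\xi_0\mid\mathbf y)=\frac1{1+\mathbf v_0^*\mathbf c}=\prod_{i=1}^q\frac{1+\rho s\lambda_i}{1+s\lambda_i}.$$

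The logarithm of each factor is strictly convex in $\lambda_i$, and each factor exceeds $\rho$. Lemma 5 gives

$$V(s)\ge V_*(s)>\rho^q, \tag{20}$$

where $V_*$ is the value at $\Theta^*$. The first inequality is strict for every other configuration.

Given $\xi_0$, estimating the remaining coefficients is the original problem with all prior variances multiplied by $\rho$. Its error is $\rho\,\mathcal E(\rho s)$. For $l\ge1$, the coefficient of $\xi_0$ in $E[\xi_l\mid\mathbf y,\xi_0]$ is $-\rho^l\mathbf v_l^*\mathbf c$. The law of total variance gives

$$\mathcal E(s)=\rho\,\mathcal E(\rho s)+V(s)\big(1+\mathbf c^*\mathbf H_{\rho^2}\mathbf c\big). \tag{21}$$

Suppose first that the positions are distinct, so that $\mathbf H_{\rho^2}$ is invertible. Taking determinants in (19), with $\rho^2$ in place of $\rho$, gives

$$\mathbf v_0^*\mathbf H_{\rho^2}^{-1}\mathbf v_0=\rho^{-2q}-1=:\kappa.$$

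By the Cauchy–Schwarz inequality, $\mathbf c^*\mathbf H_{\rho^2}\mathbf c\ge(\mathbf v_0^*\mathbf c)^2/\kappa$. This extends to coincident positions by continuity. It is an equality at $\Theta^*$, where $\mathbf v_0$ is an eigenvector of both $\mathbf H_\rho$ and $\mathbf H_{\rho^2}$.

The last term of (21) is therefore at least $\psi(V(s))$, where

$$\psi(V)=V+\frac{(1-V)^2}{\kappa V}.$$

Since $\psi'(V)=(\rho^{-2q}-V^{-2})/\kappa$, the function $\psi$ is strictly increasing for $V>\rho^q$. Also, $\mathcal E$ is bounded by $1/(1-\rho)$. Iterating (21) and applying (20), we obtain

$$\mathcal E(s)\ge\sum_{n\ge0}\rho^n\psi\big(V(\rho^ns)\big)\ge\sum_{n\ge0}\rho^n\psi\big(V_*(\rho^ns)\big). \tag{22}$$

Both inequalities are equalities at $\Theta^*$, and the second is strict elsewhere. Integrating over $\omega$ gives the final statement. ■

The right side of (22) is the optimal error. It is explicit, since $V_*(s)=(1+s\rho^q\lambda_1^*)/(1+s\lambda_1^*)$.

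## V. Examples and Connections to Backward Selection

### A. Power-Law Penalties

Take $U(k)=k^\alpha$ and $N(k)=\lambda k^\beta$, with $\alpha,\lambda>0$ and $0\le\beta<2$. The gradient and Laplacian penalties correspond to $\alpha=2$ and $\alpha=4$. Appendix D shows that Schwartz detector responses meet the regularity assumptions of Section II-A. It also shows that the unweighted $R(\Theta)$ is finite when $\alpha+\beta>2$.

For $\beta=1$ and white noise, Theorems 1 and 2 thus both apply to the gradient and Laplacian priors, including uniqueness, at every noise level. For $\beta=0$, Theorem 1 applies at every noise level and Theorem 2 applies to noise-free data.

### B. Isotropy Is Not Sufficient

Let $X$ be a polynomial of degree at most two on the unit disk, with independent standard Gaussian coefficients in an orthonormal basis. Let the noise be white with intensity proportional to chord length. The information operator of one view is then $1/t$ times the orthogonal projection onto its ridge functions, where $t$ is the noise level.

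Unit ridge polynomials of degree $n$ that are orthogonal to all lower degrees have inner product $\sin((n+1)\phi)/((n+1)\sin\phi)$ at angular distance $\phi$ [14]. For two views, put $c=\cos^2\phi$. Up to an additive constant, the SSE is

$$2t(1+t)\Big[\frac1{(1+t)^2-c}+\frac1{(1+t)^2-(4c-1)^2/9}\Big].$$

As $t\to0$, the derivative of the bracket at $c=0$ tends to $-1/8$. At small noise, perpendicular views are therefore not even locally optimal. Some hypothesis beyond isotropy is needed in Theorem 2.

### C. Backward Selection

Suppose the candidates are $p$ equally spaced positions, where $q\ge2$ and $q(q+1)$ divides $p$. In each setting of Section IV with a unique optimum, the best arrays of sizes $q$ and $q+1$ are equally spaced. Neither contains the other.

Backward elimination produces nested arrays. It must therefore be strictly suboptimal at one of these two sizes, at every noise level. Thus the low-noise optimality contemplated for CSBS in [1] does not hold in general, even for tomography with six candidate angles.

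For noise-free complete projections with finite $R$, there is an exact alternative for *any* set of $p$ candidate angles, including a limited-angle set. By (18), the best array is a maximum-weight cycle with $q$ edges that passes once around the candidates. Given the $O(p^2)$ values of $H$, dynamic programming finds it in $O(qp^3)$ operations.

## VI. Summary and Conclusion

We have found the globally optimal array in two tomographic models, for every number of sensors and every noise level. For parallel beams with a quadratic support penalty, equal spacing maximizes the mutual information for finite symmetric detectors. It also optimizes the SSE for noise-free or matched complete projections. For the periodic ground-based model, it optimizes the mutual information and the altitude-weighted SSE.

The results do not cover hard support constraints, limited apertures with noise, or general layer profiles. They also leave open the SSE for constant $N$ with white noise of positive variance. Section V-B shows that an extension to hard supports would need further assumptions.

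## Appendix A: Proof of Lemma 1

Let $\mathbf\Delta$ be the $q\times q$ matrix of the operator $x_i\mapsto2x_i-x_{i-1}-x_{i+1}$ on sequences with $x_{i+q}=\epsilon x_i$. For $c>0$, define $r\in(0,1)$ by $r+r^{-1}=2+c$. Periodizing the Green function $r^{|n|}/(r^{-1}-r)$ gives

$$\big[(\mathbf\Delta+c\mathbf I)^{-1}\big]_{i,i+n}=\frac{r^n+\epsilon r^{q-n}}{(r^{-1}-r)(1-\epsilon r^q)},\qquad0\le n<q.$$

First let $\mathbf M$ have finite support. Split its atoms into rank-one matrices, and compare the last display with (7) at $r=e^{-\tau\pi/q}$. This shows that

$$\mathbf C_*=\mathbf I+(\mathbf I\otimes\mathbf B)(\mathbf\Delta\otimes\mathbf I+\mathbf I\otimes\mathbf D)^{-1}(\mathbf I\otimes\mathbf B^T)$$

for a real matrix $\mathbf B$ and a positive diagonal matrix $\mathbf D$. By the Woodbury formula,

$$\mathbf C_*^{-1}=\mathbf I-(\mathbf I\otimes\mathbf B)\big(\mathbf\Delta\otimes\mathbf I+\mathbf I\otimes(\mathbf D+\mathbf B^T\mathbf B)\big)^{-1}(\mathbf I\otimes\mathbf B^T).$$

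Diagonalizing the positive definite matrix $\mathbf D+\mathbf B^T\mathbf B$ gives

$$\mathbf Y_n=\sum_a(r_a^n+\epsilon r_a^{q-n})\mathbf P_a,\qquad0<r_a<1,\quad\mathbf P_a\succeq0.$$

All the claims follow from this form.

For general $\mathbf M$, the integrand in (7) is continuous in $\tau$ and is dominated in absolute value by its value at $\phi=0$. The finitely many matrices $\mathbf K(n\pi/q)$ can therefore be approximated simultaneously using finitely supported measures. The claims pass to the limit. ■

## Appendix B: Proof of Lemma 3

Differentiation shows that $\mu=(a_*b_*+\tau^2)/(a_*+b_*)$ is constant on each gap. Since $a_*,b_*>\tau$, we have $\tau<\mu<m_-$. Solving for $b_*$ gives $b_*=T(a_*)$, where

$$T(m)=\mu+\frac{\mu^2-\tau^2}{m-\mu},\qquad m_-\le m\le m_+.$$

Outside this interval, set $T(m)=m_++m_--m$. Then $T$ is a continuous decreasing involution of $\mathbb R$, and $m+T(m)>0$. Let $m_0$ be its fixed point. Define $f$ by

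$$f'(m)=-\frac1{(m+T(m))^2},\qquad f(m_0)=\frac1{4m_0}.$$

*The inequality.* The function $f(m)+f(T(m))-1/(m+T(m))$ has zero derivative away from $m_\pm$, and it vanishes at $m_0$. It is therefore identically zero, which gives the equality in (16).

For fixed $b$, consider $1/(a+b)-f(a)$ on $a>-b$. Its derivative is $(a+T(a))^{-2}-(a+b)^{-2}$. This is negative for $a<T(b)$ and positive for $a>T(b)$. The minimum is thus attained at $a=T(b)$ and equals $f(b)$, which proves (16).

*Admissibility.* Choose $c_0$ and $c_1$ so that $e(m)=f(m)-c_0-c_1m^2$ vanishes at $m_\pm$. Then $c_1<0$. Put $P_*=-1/(2c_1)$ and $P(m)=m(m+T(m))^2$, so that

$$e'(m)=m\Big(\frac1{P_*}-\frac1{P(m)}\Big).$$

It suffices to show that $P-P_*$ changes sign exactly once on $(0,\infty)$, from negative to positive.

Because $T(m)>m_-$ inside the interval,

$$\frac1{P_*}=\frac2{m_+^2-m_-^2}\int_{m_-}^{m_+}\frac{dm}{(m+T(m))^2}<\frac2{m_+^2-m_-^2}\int_{m_-}^{m_+}\frac{dm}{(m+m_-)^2}=\frac1{P(m_-)}.$$

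Hence $P(m_-)<P_*$. On $[m_-,m_+]$,

$$\sqrt{P(m)}=m^{3/2}+\mu m^{1/2}+(\mu^2-\tau^2)\sum_{n\ge0}\mu^nm^{-n-1/2}.$$

The sum of the first two terms is convex for $m>\mu$, and each remaining term is convex. So $\sqrt P$ is convex on the interval.

Since $e(m_+)=e(m_-)$, $P$ must exceed $P_*$ somewhere in the interval. By convexity, it crosses $P_*$ once and stays above it up to $m_+$. Outside the interval, $P(m)=m(m_++m_-)^2$ is increasing, so there are no further crossings. ■

## Appendix C: Proof of Lemma 5

By (19), $\mathbf G_\rho$ is a positive rank-one perturbation of a matrix with eigenvalues $\rho\lambda_i$. Interlacing gives $\lambda_{i+1}\le\rho\lambda_i$, so $\lambda_i/\lambda_i^*$ is nonincreasing in $i$.

Both sequences sum to $q/(1-\rho)$. Hence $\lambda_i-\lambda_i^*$ changes sign at most once, from positive to negative, and $\lambda$ majorizes $\lambda^*$. Karamata's inequality [15] gives the claim, with equality only if $\lambda=\lambda^*$.

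Suppose $\lambda=\lambda^*$, and let $\mathbf g_i$ be the eigenvectors of $\mathbf G_\rho$. The matrix $\mathbf H_\rho$ has simple eigenvalues $\rho\lambda_i^*$, with eigenvectors $\mathbf Z\mathbf g_i$. For $i<q$, the number $\rho\lambda_i^*=\lambda_{i+1}^*$ is also an eigenvalue of $\mathbf H_\rho+\mathbf v_0\mathbf v_0^*$. This forces $\mathbf v_0\perp\mathbf Z\mathbf g_i$.

It follows that $\mathbf g_{i+1}$ is proportional to $\mathbf Z\mathbf g_i$ and that $\mathbf g_1$ is proportional to $\mathbf v_0$. The square matrix $[\mathbf v_0,\dots,\mathbf v_{q-1}]/\sqrt q$ is therefore unitary. Its row norms give $w_j=1$. The orthogonality of its rows shows that $e^{i(\theta_j-\theta_k)}$ is a nontrivial $q$th root of unity whenever $j\ne k$. ■

## Appendix D: Finiteness for Power-Law Penalties

Let $\Gamma(k)$ be the supremum of $f(k)^2$ over functions with $\int(Nf'^2+Uf^2)k\,dk\le1$. This is the diagonal of the Green kernel of $\mathcal A$. The constants $C$ below depend only on $\alpha$, $\beta$, and $\lambda$.

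For $k\ge1$, apply the inequality

$$f(k)^2\le\frac2\ell\int_k^{k+\ell}f^2+2\ell\int_k^{k+\ell}f'^2$$

with $\ell=k^{(\beta-\alpha)/2}\le k$. It gives $\Gamma(k)\le Ck^{-1-(\alpha+\beta)/2}$. For $k<1$, integrating $f'$ from $k$ to $1$ gives $\Gamma(k)\le C(1+\int_k^1t^{-1-\beta}dt)$.

A detector response with Hartley transform $\chi$ corresponds in (6) to a multiple of $b=k\chi/N$. If $\chi$ is a Schwartz function and $\beta<2$, then $b\in\mathcal H$ and

$$\langle b,\mathcal A^{-1}b\rangle\le\Big(\int|\chi|\sqrt\Gamma\,dk\Big)^2<\infty.$$

The integrand of (7) at $\phi=0$ is $O(1+\tau^{-2})$, so the signal has finite variance.

Finally, $\mathcal D_\tau$ has rank at most $2q$ and norm at most $\tau^{-2}$. For $W=1$, (17) gives

$$R(\Theta)\le2q\int\tau^{-2}\nu(d\tau)=2q\int_0^\infty k\,\Gamma(k)\,dk.$$

This is finite when $\beta<2$ and $\alpha+\beta>2$. ■
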